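# Learning Tuple Probabilities to a Given Precision: Tight Bounds on Optima, Time, and Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Dylla and Theobald learn $n$ unknown tuple probabilities from labeled lineage formulas by minimizing a mean squared error (MSE). Their analysis is governed by the degree $k$ of the marginal probabilities, which is the number of unknown tuples per formula. We show that at precision $\epsilon$ the relevant degree is only $w=\min\{k,\log(1/\epsilon)\}$.

For $\epsilon\le n^{-2}$, the largest number of disjoint basins of depth $\epsilon$ in the MSE surface is $\Theta(w)^n$. In the same range, given polynomial-time confidence computations, a randomized algorithm minimizes the MSE to within $\epsilon$ in time $w^{O(n)}$, up to polynomial factors. Under the randomized Exponential Time Hypothesis and mild conditions on the parameters, time $w^{\Omega(n)}$ is necessary. For $k=n$ and $\epsilon=n^{-2}$, the optimal running time is thus $2^{\Theta(n\log\log n)}$. Finally, for all $\epsilon\le 2^{-8}$, predicting answer probabilities with expected squared error $\epsilon$ takes $\Theta(n\log w/\epsilon)$ independent Boolean labels in the worst case.

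## 1 Introduction

A probabilistic database (PDB) turns probabilities of base tuples into probabilities of query answers [20]. Dylla and Theobald [6] study the opposite direction, in which some answers carry probability labels and the tuple probabilities must be learned. They prove that consistency of the labels is NP-hard, bound the number of solutions by Bézout's theorem, and minimize the MSE by a gradient method. Their work raises three quantitative questions. How many optima can the objective have? How long does it take to find the best one? And how many labels are needed?

**Problem Setting.** There are $n$ unknown tuples, at most $k$ of which occur in any one formula. Algebraic methods bound both the number of isolated optima and the time for finding them by $k^{O(n)}$. A learner, however, works with an error bound $\epsilon$ and can ignore much shallower features of the objective. Grid search exploits this at a cost of $(n/\epsilon)^{O(n)}$. For large formulas and inverse-polynomial $\epsilon$, both approaches give $n^{O(n)}$.

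**Related Techniques.** Our upper bounds combine sampling of possible worlds, Taylor approximation, and an isolation lemma. Our lower bounds build on the symmetry in the following running example.

**Example 1.** Facts are extracted by textual patterns according to the rule
$$\mathit{Fact}(X)\leftarrow \mathit{Extraction}(X,Y)\wedge \mathit{Pattern}(Y).\tag{1}$$
Two *Pattern* tuples have unknown probabilities $p_1,p_2$. Both patterns extract one fact with confidence $1/2$ and another with confidence $1$. We label these facts with $29/64$ and $13/16$:
$$1-(1-p_1/2)(1-p_2/2)=29/64,\qquad 1-(1-p_1)(1-p_2)=13/16.$$
The solutions are $(1/4,3/4)$ and $(3/4,1/4)$. With $K$ patterns, the same idea gives $K!$ solutions, and $O(K)$ bits of precision will suffice to keep them apart. ⋄

**Contributions.** Throughout, $2\le k\le n$, logarithms are binary, and
$$w:=\min\{k,\log(1/\epsilon)\}.$$

- For $\epsilon\le n^{-2}$, the MSE has at most $O(w)^n$ disjoint basins of depth $\epsilon$, whatever the number of labels. Rule (1) produces $\Omega(w)^n$ of them on an instance with a unique solution (Section 5).
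- For $\epsilon\le n^{-2}$ and polynomial-time marginals, we minimize the MSE to within $\epsilon$ in randomized time $w^{O(n)}$. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor, provided $w$ exceeds an absolute constant and the parameters vary regularly with $n$ (Section 6).
- For $\epsilon\le 2^{-8}$, minimizing the MSE on $O(n\log w/\epsilon)$ random Boolean labels yields prediction error $\epsilon$. In the worst case, no learner needs asymptotically fewer labels (Section 7).

## 2 Related Work

**Probabilistic Databases.** The closest work is [6], which also contains a symmetric two-tuple instance like Example 1. Its NP-hardness proof uses two tuples per Boolean variable, so it cannot give a lower bound beyond $2^{\Omega(n)}$. Least-squares learning was proposed earlier for ProbLog [9]. Van Krieken et al. [13] describe the minima of losses that enforce a logical constraint with probability one.

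**Counting Solutions.** McKelvey and McLennan [17] determine the maximal number of regular solutions of the multilinear systems that arise from games. Counting only the robust features of a function, by applying Bézout's theorem to local Taylor polynomials, goes back to Yomdin [23] and is developed further in [5]. Those bounds treat the dimension as fixed, whereas our concern is the dependence on $n$. Our approximation lemma needs only $10^n$ expansion points at any precision. Its ingredients are rounding by sampling [2], the damping of high degrees by noise [19], and the truncation of a complex Taylor series [3]. Our perturbation argument adapts the isolation lemma [18, 12].

**Exponential-Time Complexity.** Permutations are a known source of $2^{\Omega(n\log n)}$ lower bounds [16, 11]. Here, they must be stored in probabilities and read by multilinear polynomials at limited precision.

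**Machine Learning.** Greiner et al. [8] give polynomial sample bounds for learning Bayesian networks from labeled queries. For our model, general results bound the pseudo-dimension by $O(n\log k)$ [7] and the fat-shattering dimension at scale $\gamma$ by $O(n/\gamma^2)$ [1]. Leland and Choi [14] prove sample lower bounds proportional to the circuit size for learning probabilistic circuits. Section 7 uses the offset method for least squares [15], to which we supply a packing bound.

## 3 Probabilistic Databases

**Possible Worlds.** A tuple-independent PDB includes each tuple independently with its probability. The tuples $t_1,\dots,t_n$ have unknown probabilities $p\in[0,1]^n$. All other tuples are *known* and have fixed probabilities. A *lineage formula* $\phi$ is a Boolean formula over tuples. Its *width* is the number of unknown tuples in it, and $P_p(\phi)$ is the probability that it holds.

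**Marginal Probabilities via Polynomials.** The function $p\mapsto P_p(\phi)$ is *multilinear*, meaning of degree at most one in each variable. Its total degree is at most the width of $\phi$. The following converse is standard.

**Proposition 1.** *Every multilinear $f:[0,1]^n\to[0,1]$ that depends on $j$ variables equals $P_p(\phi)$ for a formula $\phi$ of width $j$ and size $O((j+1)2^j)$.*

*Proof.* For each truth assignment $W$ to the $j$ tuples, create a known tuple $a_W$ of probability $f(W)$. Let $\phi$ be the disjunction of the mutually exclusive events "the assignment is $W$, and $a_W$ holds". Then $P_p(\phi)$ and $f$ are multilinear and agree on $\{0,1\}^n$, so they are equal. ∎

**Reducing the Degree.** Let $Q=\{0,\frac19,\dots,1\}^n$ and $\rho=1/(4n)$. We write $F^{q,d}$ for the Taylor polynomial of total degree $d$ of a map $F$ at the point $q$.

**Lemma 1.** *Let $F$ be a multilinear map into a Euclidean space with $\|F\|\le1$ on $[0,1]^n$. Let $p\in[0,1]^n$, and let $d\ge0$ be an integer.*

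1. *Some $q\in Q$ satisfies $\|F(p)-F^{q,d}(p)\|\le2^{-d}$.*
2. *Some $q\in Q$ satisfies $\|F(x)-F^{q,d}(x)\|\le3\cdot2^{-d}$ for all $x$ with $\|x-p\|_\infty\le\rho$.*

*Proof.* Write $F(p+y)=\sum_S c_Sy^S$, where $y^S=\prod_{i\in S}y_i$, and put $\tau_i=p_i(1-p_i)$. For a random world $W\in\{0,1\}^n$ drawn according to $p$, the monomials $(W-p)^S$ are orthogonal. Hence
$$\sum_S\|c_S\|^2\tau^S=\mathbb E\|F(W)\|^2\le1.$$
Let $q\in Q$ be the average of nine independent worlds. The coordinates of $q-p$ are independent and centered, with variances $\tau_i/9$. For complex $z$, consider
$$F\big(q+z(p-q)\big)=F\big(p+(1-z)(q-p)\big)=:\sum_j b_jz^j.$$
If $|z|=2$, then $|1-z|\le3$, and orthogonality gives
$$\mathbb E\Big\|\sum_j b_jz^j\Big\|^2=\sum_S\|c_S\|^2\tau^S\Big(\frac{|1-z|^2}{9}\Big)^{|S|}\le1.$$
Averaging over the circle $|z|=2$ yields $\sum_j4^j\,\mathbb E\|b_j\|^2\le1$. The remainder $R=F-F^{q,d}$ satisfies $R(p)=\sum_{j>d}b_j$. By Cauchy–Schwarz,
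$$\mathbb E\|R(p)\|^2\le\sum_{j>d}4^{-j}\le4^{-d}.\tag{2}$$
This proves the first claim.

The mixed derivative $\partial_SF$ is an alternating sum of $2^{|S|}$ values of $F$, so its norm on the cube is at most $2^{|S|}$. For $|S|\le d$ we have $\partial_SR=\partial_SF-(\partial_SF)^{q,d-|S|}$. Applying (2) to $2^{-|S|}\partial_SF$ therefore gives
$$\mathbb E\|\partial_SR(p)\|\le4^{|S|}2^{-d}.$$
This also holds for $|S|>d$, where $\partial_SR=\partial_SF$. Since $R$ is multilinear, $R(x)=\sum_S\partial_SR(p)(x-p)^S$. Thus
$$\mathbb E\max_{\|x-p\|_\infty\le\rho}\|R(x)\|\le2^{-d}(1+4\rho)^n\le3\cdot2^{-d}.\qquad∎$$

If $F$ has degree at most $d$, both errors are of course zero.

## 4 Learning Problem

**Definition 1** ([6]). An *instance of width at most $k$* is a nonempty list $\mathcal L$ of labels $(\phi_j,l_j)$, where $\phi_j$ has width at most $k$ and $l_j\in[0,1]$. The *residual* of a label at $p$ is $P_p(\phi_j)-l_j$. The *MSE objective* is
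$$M(p)=\frac1{|\mathcal L|}\sum_j\big(P_p(\phi_j)-l_j\big)^2.$$
A *solution* is a point $p\in[0,1]^n$ with $M(p)=0$.

This section provides the two constructions behind our lower bounds.

**Storing a Permutation.** A *block of order $K$* consists of $K$ unknown tuples $t_1,\dots,t_K$. Put $v_s=(s-\frac12)/K$ for $1\le s\le K$. The block has the $K$ labels
$$\Big(\bigvee_{i=1}^K(a_{ij}\wedge t_i),\ \ 1-\prod_{s=1}^K\big(1-\tfrac jKv_s\big)\Big),\qquad 1\le j\le K,$$
where $a_{ij}$ is a known tuple of probability $j/K$. These formulas are lineages of Rule (1). The labels are met at every *permutation point*, that is, whenever $p_i=v_{\pi(i)}$ for a permutation $\pi$. With several blocks, a permutation point has this form in each block.

**Lemma 2.** *If all residuals of a block at $p$ have absolute value at most $\delta$, then for all $x\in[0,1]$,*
$$\Big|\prod_i(x-p_i)-\prod_s(x-v_s)\Big|\le(2e)^K\delta.$$
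*If moreover some $p_i$ lies in $\{0,\frac1K,\dots,1\}$, then $\delta\ge2^{-6K}$.*

*Proof.* The polynomial $A(z)=\prod_i(1-zp_i)-\prod_s(1-zv_s)$ has degree at most $K$, and $|A(j/K)|\le\delta$ for $j=0,\dots,K$. The difference we must bound is the polynomial $x^KA(1/x)$. By Lagrange interpolation, it equals
$$\sum_{j=0}^KA(j/K)\prod_{0\le h\le K,\ h\ne j}\frac{K-hx}{j-h}.$$
Its absolute value is at most $\delta K^K\sum_j\frac1{j!(K-j)!}=\delta(2K)^K/K!\le(2e)^K\delta$.

If $p_i=j/K$, take $x=p_i$. The first product vanishes, while
$$\prod_s|x-v_s|\ge(2K)^{-K}j!\,(K-j)!\ge(4K)^{-K}K!\ge(4e)^{-K}.$$
Hence $\delta\ge(8e^2)^{-K}\ge2^{-6K}$. ∎

**Reading a Permutation.** A marginal probability is affine in $p_i$, so it cannot extract the binary digits of $\pi(i)$ from $p_i$ alone. It can instead check which value is missing among the other tuples of the block.

**Lemma 3.** *Let $K$ be a power of two with $8\le K\le n$, and form $\lfloor n/K\rfloor$ disjoint blocks of order $K$. There are $D\ge\frac1{20}n\log K$ multilinear polynomials $g_1,\dots,g_D$ such that:*

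1. *each $g_j$ depends on one block only, and $|g_j|\le6^K$ on the cube;*
2. *the map $(g_1,\dots,g_D)$ sends the set of permutation points onto $\{0,1\}^D$.*

*They can be constructed in time $2^{O(K\log K)}\mathrm{poly}(n)$.*

*Proof.* Within one block, let
$$\chi_{i,s}(p)=\frac{\prod_{h\ne i}(p_h-v_s)}{\prod_{u\ne s}(v_u-v_s)}.$$
At a permutation point this equals $1$ if $\pi(i)=s$. Otherwise a factor of the numerator vanishes. On the whole cube,
$$\sum_s|\chi_{i,s}|\le\sum_s\frac{K^{K-1}}{(s-1)!(K-s)!}=\frac{2^{K-1}K^K}{K!}\le6^K.$$
For each $i$ and each of the $\log K$ bit positions, sum $\chi_{i,s}$ over those $s$ for which that bit of $s-1$ is one. These $K\log K$ polynomials spell out $\pi$ in binary. They therefore take $K!\ge(K/e)^K\ge2^{(K\log K)/2}$ distinct Boolean value vectors.

By the Sauer–Shelah lemma, more than $\sum_{j\le r}\binom Nj$ vectors in $\{0,1\}^N$ always realize all patterns on some set of more than $r$ coordinates. Since $\sum_{j\le N/10}\binom Nj\le2^{0.47N}$, some $\frac1{10}K\log K$ or more of our polynomials realize all patterns. Exhaustive search finds them in time $2^{O(K\log K)}$. We use a copy of them in each of the at least $n/(2K)$ blocks. ∎

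**Example 2.** Example 1 is a block of order two. There, $\chi_{1,2}=\frac32-2p_2$ indicates whether $p_1=\frac34$ without depending on $p_1$. ⋄

## 5 Optima of the Learning Problem

We count optima by the regions that a descent method cannot leave along a continuous path without climbing by $\epsilon$. Open sets and boundaries are taken relative to $[0,1]^n$.

**Definition 2.** An *$\epsilon$-basin* is an open set $U\subseteq[0,1]^n$ containing a point $p$ such that $M\ge M(p)+\epsilon$ on the boundary $\partial U$.

Every basin contains a local minimum, which need not be isolated. The whole cube is a basin, since its boundary is empty.

**Lower Bound.**

**Theorem 1.** *For $0<\epsilon\le n^{-2}$, there is an instance of width at most $k$, with at most $2n$ labels on lineages of Rule (1), that has a unique solution and at least $(w/512)^n$ disjoint $\epsilon$-basins. In all but one of these basins, $M\ge\epsilon$ everywhere.*

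*Proof.* If $w<34$, the labels $(t_i,\frac12)$ and the whole cube suffice. Otherwise let $K=\lfloor w/34\rfloor\ge w/68$, so that
$$2^{-17K}/n\ge\sqrt\epsilon/n\ge\epsilon.\tag{3}$$
Split the tuples into blocks of order $K$ and, if $r=n\bmod K$ is positive, one block of order $r$. Using $r!\ge K^re^{-K}$, the number of permutation points is
$$(K!)^{\lfloor n/K\rfloor}\,r!\ge(K/e^2)^n\ge(w/512)^n.$$
Fix one of them, $p^0$. To the $n$ block labels add the labels $(a_i\wedge t_i,\ \beta p_i^0)$, where each $a_i$ is known and has probability $\beta=2^{-7K}$. Now $p^0$ is the unique solution.

Around each permutation point, take the open box whose sides have length $1/K'$ in a block of order $K'$. These boxes are disjoint. The function $2nM$ is a sum of one term per block, each depending only on that block. Such a term is at most $K\beta^2\le\frac142^{-12K}$ at the center of the block's box. By Lemma 2, it is at least $2^{-12K}$ on the boundary of that box.

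Choose $p$ in the box so as to minimize every term. At any boundary point of the box, one term has grown by at least $\frac342^{-12K}$ and none has decreased. So $M$ has grown by at least $\frac382^{-12K}/n$, which is at least $\epsilon$ by (3).

In a box that does not contain $p^0$, some coordinate is at distance at least $1/(2K)$ from its value in $p^0$. There, $M\ge\beta^2/(8K^2n)\ge2^{-17K}/n\ge\epsilon$. ∎

**Isolating an Optimum.** Lemma 1 approximates the objective only near one point, whereas a basin may be long and flat. We overcome this with a small random linear term. For $0<\epsilon\le1$, put
$$\lambda=\frac{\epsilon}{32n^3},\qquad\eta=\frac{\lambda\rho}4=\frac{\epsilon}{512n^4},\qquad d=\min\big\{k,\ \lceil\log(n^4/\epsilon)\rceil+14\big\}.\tag{4}$$
If $\epsilon\le n^{-2}$, then $d=O(w)$.

Fix an offset $\zeta\in[0,\lambda]^n$. A *random tilt* $\theta$ has independent coordinates, with $\theta_i$ uniform on $\{\zeta_i+j\lambda:0\le j<16n^2\}$. Let $M_\theta(x)=M(x)+\langle\theta,x\rangle$. On the cube, $M\le M_\theta\le M+\epsilon/2$.

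**Lemma 4.** *Let $B\subseteq[0,1]^n$ be compact and nonempty. Call $x\in B$ near-optimal if $M_\theta(x)\le\min_BM_\theta+\eta$. With probability at least $\frac12$, any two near-optimal points $x,x'$ satisfy $\|x-x'\|_\infty<\rho$.*

*Proof.* Fix $i$ and all coordinates of $\theta$ except $\theta_i$. For a value $t$ of $\theta_i$, let $\ell(t)$ be the least $i$-th coordinate of a near-optimal point. Call $t$ *bad* if some near-optimal point has $i$-th coordinate at least $\ell(t)+\rho$.

Let $x$ be near-optimal for $t$, and let $x'$ be near-optimal for $t'\ge t+\lambda$. Comparing each point with the other and adding the two inequalities gives $(t'-t)(x_i'-x_i)\le2\eta$. Hence $x_i'\le x_i+\rho/2$. If $t'$ is bad, it follows that $\ell(t')\le\ell(t)-\rho/2$.

At bad values, $\ell$ lies in $[0,1-\rho]$. So at most $2/\rho=8n$ of the $16n^2$ values are bad. A union bound over $i$ completes the proof. ∎

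**Low-Degree Objectives.** Let $F$ be the vector of residuals divided by $\sqrt{|\mathcal L|}$. Then $M=\|F\|^2$ and $\|F\|\le1$ on the cube. For $q\in Q$, define
$$H_q(x)=\|F^{q,d}(x)\|^2+\langle\theta,x\rangle,$$
$$C_q=\{x\in[0,1]^n:\ x_i(1-x_i)\,\partial_iH_q(x)=0\text{ for all }i\}.$$
The polynomial $H_q$ has degree at most $2d$. The set $C_q$ consists of the critical points of its restrictions to the faces of the cube, so it contains all local minima of $H_q$ on the cube. A polynomial has finitely many critical values. Therefore $H_q$ is constant on each connected component of $C_q$.

**Lemma 5.** *Let $U$ be an $\epsilon$-basin. With probability at least $\frac12$, some $C_q$ has a connected component that lies in $U$ and on which $M\le\min_{\overline U}M+\frac34\epsilon$.*

*Proof.* Assume the event of Lemma 4 for $B=\overline U$, and let $\bar p$ minimize $M_\theta$ on $\overline U$. Put
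$$X=\{x\in\overline U:\|x-\bar p\|_\infty\le\rho\},\qquad V=\{x\in U:\|x-\bar p\|_\infty<\rho\}.$$
On $X\setminus V$ we have $M_\theta>M_\theta(\bar p)+\eta$. For points at distance $\rho$ from $\bar p$, this is Lemma 4. For points of $\partial U$, Definition 2 even gives $M_\theta\ge M_\theta(\bar p)+\epsilon/2$.

Next, some $q$ satisfies $|H_q-M_\theta|\le\eta/2$ on $X$. If $d=k$, the two functions are equal. Otherwise, Lemma 1 provides a $q$ with $\|F-F^{q,d}\|\le3\cdot2^{-d}\le1$ on $X$. The squared norms then differ by at most $9\cdot2^{-d}\le\eta/2$.

It follows that $H_q>H_q(\bar p)$ on $X\setminus V$. A minimizer of $H_q$ on the compact set $X$ thus lies in the open set $V$, and hence in $C_q$. Let $Y$ be its component in $C_q$. On $Y$, the function $H_q$ is constant and at most $H_q(\bar p)$. So $Y$ avoids $\partial V\subseteq X\setminus V$, and connectedness gives $Y\subseteq V\subseteq U$. Finally, on $Y$,
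$$M\le M_\theta\le M_\theta(\bar p)+\eta\le\min_{\overline U}M+\epsilon/2+\eta.\qquad∎$$

**Upper Bound.**

**Theorem 2.** *For $0<\epsilon\le1$, every instance of width at most $k$ has at most $2(20d+10)^n$ disjoint $\epsilon$-basins, with $d$ as in (4). For $\epsilon\le n^{-2}$, this is $O(w)^n$.*

*Proof.* On a face with $j$ free coordinates, the critical points of $H_q$ solve the $j$ equations $\partial_i\|F^{q,d}\|^2=-\theta_i$, each of degree at most $2d-1$. There are finitely many faces, points $q$, and possible tilts. By Sard's theorem, we can therefore choose the offset $\zeta$ so that all real solutions of all these systems are nondegenerate. Bézout's theorem then gives
$$|C_q|\le\sum_j\binom nj2^{n-j}(2d-1)^j=(2d+1)^n.$$
Given finitely many disjoint basins, Lemma 5 shows that for some tilt at least half of them meet $\bigcup_qC_q$. This set has at most $10^n(2d+1)^n$ points. ∎

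**Discussion.** A single block of order $n$ has $n!$ solutions. Theorem 2 shows that no choice of formulas and labels can separate that many solutions by barriers of inverse-polynomial height. At height $n^{-2}$, the maximal number of basins is $\Theta(\log n)^n$.

## 6 Learning Algorithm

In this section all inputs are rational. An instance has *polynomial-time marginals* if $P_x(\phi_j)$ can be computed in polynomial time for $x\in\{0,1\}^n$. This is automatic when there are no known tuples. It also holds for block labels and for the formulas of Proposition 1.

**Learning Algorithm.** We use one result of real algebraic geometry, namely the sampling of algebraic sets followed by univariate root approximation [4, Chapters 10 and 12]. Consider a polynomial of degree at most $\Delta\ge2$ in $N$ variables, with $L$-bit integer coefficients and a bounded real zero set. In time $\Delta^{O(N)}\mathrm{poly}(L,b)$, one can list rational points such that every connected component of the zero set is within $2^{-b}$ of a listed point.

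**Algorithm 1** (input: an instance and an error bound $0<\epsilon\le1$)

1. Draw a random tilt $\theta$ with offset $\zeta=0$.
2. For each $q\in Q$, list points within $\epsilon/(8n)$ of all components of
$$\Big\{(x,y)\in\mathbb R^{2n}:\ \sum_i\big(y_i^2-x_i(1-x_i)\big)^2+\sum_i\big(y_i\,\partial_iH_q(x)\big)^2=0\Big\}.$$
3. Clip the $x$-parts of all listed points to $[0,1]^n$, and return the one with the least MSE.

**Theorem 3.** *On instances of width at most $k$ with polynomial-time marginals, Algorithm 1 returns a point $\hat p$ with $M(\hat p)\le\min M+\epsilon$ with probability at least $\frac12$. It runs in time $d^{O(n)}$ times a polynomial in the input size. For $\epsilon\le n^{-2}$, the first factor is $w^{O(n)}$.*

*Proof.* Each marginal is determined by at most $2^k$ values at Boolean points. So all $H_q$ can be computed in time $2^{O(n)}$ times a polynomial, and their coefficients have polynomial bit length over a common denominator. Step 2 makes $10^n$ calls with $2n$ variables and degree at most $4d$. This gives the running time.

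The set in Step 2 is bounded and projects onto $C_q$. Every component of $C_q$ therefore contains the projection of one of its components. Apply Lemma 5 to $U=[0,1]^n$. With probability at least $\frac12$, some candidate is within $\epsilon/(8n)$, in every coordinate, of a point with $M\le\min M+\frac34\epsilon$. Since $|\partial_iM|\le2$ on the cube, this costs at most a further $\epsilon/4$. ∎

Repeating the algorithm and keeping the best result reduces the failure probability exponentially.

**Optimality.** The *randomized Exponential Time Hypothesis* states that, for some $c_0>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{c_0N})$.

**Theorem 4.** *Under this hypothesis, there is a constant $c>0$ with the following property. Let $k(n)\le n$ and $\epsilon(n)\in[2^{-n},n^{-2}]$ be computable in time polynomial in $n$. Suppose that $2560\le w(n)\le2w(n-1)$ for all large $n$. Then no bounded-error algorithm distinguishes instances with a solution from instances with $\min M>\epsilon(n)$ in time $w(n)^{cn}$ times a polynomial in the input size. This holds for instances of width at most $k(n)$ with polynomial-time marginals.*

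*Proof.* We reduce from 1-in-3-SAT, in which every clause must have exactly one true literal. The standard reduction from 3SAT replaces $x\vee y\vee z$ by the clauses $(\neg x,u_1,u_2)$, $(u_2,y,u_3)$, $(u_3,u_4,\neg z)$ with fresh variables. Together with the sparsification lemma [10], it yields a $c_1>0$ such that instances with at most $N$ variables and $N$ clauses cannot be decided in time $O(2^{c_1N})$.

*Parameters.* Let $K(n)$ be the largest power of two with $40K(n)^2\le w(n)$. For large $n$,
$$8\le K(n)\le2K(n-1),\qquad w(n)<160K(n)^2\le K(n)^5.$$
Given a large $N$, take the least $n$ in this range with $n\log K(n)\ge20N$, and write $K=K(n)$. Minimality gives $n\log K\le80N$, and hence $w^n\le2^{400N}$.

*Construction.* Create the blocks of Lemma 3 with their labels. Assign a different polynomial $g_j$ to each Boolean variable, and represent its negation by $1-g_j$. For each clause, let $h$ be the sum of the polynomials of its three literals, minus one. Then $h$ is multilinear, depends on at most $3K\le k$ variables, and satisfies $|h|\le3\cdot6^K+2\le8^K$ on the cube. By Proposition 1, some formula has marginal $\frac12+\frac128^{-K}h$. We label it with $\frac12$.

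There are at most $n+N\le n^{3/2}$ labels. Since $K\le\sqrt n$ and $n=O(N)$, the construction takes time $2^{o(N)}$.

*Correctness.* By Lemma 3, a satisfying assignment is realized by a permutation point, which meets all labels. Conversely, suppose that $M(p)\le\epsilon$. Every squared residual is then at most
$$n^{3/2}\epsilon\le\epsilon^{1/4}\le2^{-10K^2}.$$
Apply Lemma 2 with $\delta=2^{-5K^2}$ and $x=v_s$. In each block and for each $s$, some $p_i$ is within $6\cdot2^{-5K}<1/(2K)$ of $v_s$. Different $s$ require different $i$. So on all blocks, $p$ is coordinatewise within $6\cdot2^{-5K}$ of a permutation point $p'$.

The partial derivatives of a clause polynomial $h$ are bounded by $2\cdot8^K$. Consequently,
$$|h(p')|\le|h(p)|+3K\cdot2\cdot8^K\cdot6\cdot2^{-5K}\le2\cdot8^K\delta+36K\,4^{-K}<1.$$
As $h(p')$ is an integer, it is zero. The values $g_j(p')$ therefore satisfy every clause.

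The assumed algorithm would decide 1-in-3-SAT in time $2^{400cN+o(N)}$. This is impossible for $c=c_1/800$. ∎

**Example 3.** Let $k=n$, and assume the hypothesis. At $\epsilon=n^{-2}$, the optimal running time is $2^{\Theta(n\log\log n)}$. At $\epsilon=2^{-n}$, it is $2^{\Theta(n\log n)}$. In particular, the consistency problem of [6, Lemma 1] has no algorithm that is single-exponential in the number of unknown tuples. ⋄

## 7 Application: The Number of Labels

Dylla and Theobald ask how the number of labels should relate to $n$, and whether the width matters. We answer both questions for the task of predicting answer probabilities from Boolean feedback.

**Definition 3.** A *workload* is a finitely supported distribution $\mu$ on formulas of width at most $k$. Given a hidden vector $p^*$, a *sample* consists of $m$ independent labels $(\phi_j,l_j)$. Here $\phi_j\sim\mu$, and $l_j\in\{0,1\}$ is the truth value of $\phi_j$ in a fresh world drawn according to $p^*$. A learner that outputs predictions $h(\phi)$ has *risk*
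$$\mathbb E\sum_\phi\mu(\phi)\big(h(\phi)-P_{p^*}(\phi)\big)^2.$$

In this section $0<\epsilon\le2^{-8}$, with no restriction in terms of $n$. Put $u_p(\phi)=P_p(\phi)-P_{p^*}(\phi)$. For a workload $\nu$, let $\|\cdot\|_\nu$ be the norm of $L_2(\nu)$.

**Packing Bound.** We use Warren's theorem [22] in the form given in [7]: any $s\ge n$ polynomials of degree at most $\Delta$ in $n$ real variables take at most $(8e\Delta s/n)^n$ sign vectors.

**Lemma 6.** *Let $r\ge\sqrt\epsilon$ and $0<\gamma\le r$. A set of functions $u_p$ with $\|u_p\|_\nu\le r$ and pairwise distances at least $\gamma$ has size at most $(wr/\gamma)^{O(n)}$.*

*Proof.* All distances are at most one, so we may assume $\gamma\le1$. Put
$$\Delta=\min\{k,\lceil\log(4/\gamma)\rceil\}\le w+3+\log(r/\gamma)\le4wr/\gamma.$$
Apply Lemma 1 to $F(p)=u_p$. It assigns to each member of the set some $q\in Q$ such that $y_p=F^{q,\Delta}(p)$ is within $\gamma/4$ of $u_p$. Suppose that $2^{nx}$ members receive the same $q$, where $x\ge1$.

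Their vectors $y_p$ have norms at most $2r$ and pairwise distances at least $\gamma/2$. Two extended vectors $(y_p,2r)$ thus span a parallelogram of area at least $r\gamma$, and each has squared length at most $8r^2$. The angle between them is therefore at least $\gamma/(8r)$. A uniformly random hyperplane through the origin separates them with probability at least $\gamma/(8\pi r)\ge\gamma/(26r)$.

By a union bound, some $s=\lceil52(r/\gamma)nx\ln2\rceil$ hyperplanes separate all pairs. Here $n\le s\le52nxr/\gamma$. The side of each hyperplane is the sign of a polynomial of degree at most $\Delta$ in $p$. Warren's theorem gives $2^x\le416e\Delta xr/\gamma$. Since $x\le2\cdot2^{x/2}$, we obtain $2^x\le(832e\Delta r/\gamma)^2$. Summing over the $10^n$ choices of $q$ proves the claim. ∎

**Lemma 7.** *There is an absolute constant $A$ with the following property. Let $Z_p=\sum_j\xi_jc_j(p)$, where the $\xi_j\in[-1,1]$ are independent and centered, the $c_j$ are continuous with $c_j(p^*)=0$, and*
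$$\sum_j\big(c_j(p)-c_j(p')\big)^2\le\frac{16}m\|u_p-u_{p'}\|_\nu^2.$$
*If $m\ge An\log w/\epsilon$, then $\mathbb E\sup_p\big(Z_p-\|u_p\|_\nu^2\big)\le\epsilon/10$.*

*Proof.* By Hoeffding's lemma, $Z_p-Z_{p'}$ is subgaussian with parameter $4\|u_p-u_{p'}\|_\nu/\sqrt m$. Let $S(r)$ be the supremum of $|Z_p|$ over $\|u_p\|_\nu\le r$, and let $\mathcal N(\gamma)$ be the covering number of this set at radius $\gamma$. Dudley's inequality [21, Theorem 8.1.6] states that, with probability at least $1-2e^{-t^2}$,
$$S(r)=O(m^{-1/2})\Big(\int_0^r\sqrt{\log\mathcal N(\gamma)}\,d\gamma+tr\Big).$$
For $r\ge\sqrt\epsilon$, Lemma 6 bounds the integral by $O(r\sqrt{n\log w})$. Integrating the tail gives $(\mathbb E\,S(r)^3)^{1/3}\le\alpha r\sqrt\epsilon$ with $\alpha=O(A^{-1/2})$.

Split the range of $\|u_p\|_\nu$ at the radii $r_i=2^i\sqrt\epsilon$. Using $\max\{S-a,0\}\le S^3/a^2$, the expectation in the lemma is at most
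$$\mathbb E\,S(r_0)+\sum_{i\ge1}\frac{\mathbb E\,S(r_i)^3}{r_{i-1}^4}\le(\alpha+16\alpha^3)\,\epsilon.$$
For large enough $A$, this is at most $\epsilon/10$. ∎

**Optimal Number of Labels.**

**Theorem 5.** *Let $0<\epsilon\le2^{-8}$.*

1. *If $m\ge An\log w/\epsilon$, then any learner that returns a point $\hat p$ with $M(\hat p)\le\min M+\epsilon/12$ and predicts $P_{\hat p}$ has risk at most $\epsilon$, for every workload and every $p^*$.*
2. *There is a workload on which every learner with risk at most $\epsilon$ for all $p^*$ needs $m=\Omega(n\log w/\epsilon)$ labels.*

*Proof.* For the first claim, let $\hat\mu$ be the empirical distribution of the sampled formulas. Put $\xi_j=l_j-P_{p^*}(\phi_j)$ and $Z_p=\frac4m\sum_j\xi_ju_p(\phi_j)$. Expanding $M(\hat p)\le M(p^*)+\epsilon/12$ gives
$$\|u_{\hat p}\|_{\hat\mu}^2\le Z_{\hat p}-\|u_{\hat p}\|_{\hat\mu}^2+\epsilon/6.$$
Conditioned on the formulas, Lemma 7 applies with $\nu=\hat\mu$. Hence $\mathbb E\|u_{\hat p}\|_{\hat\mu}^2\le4\epsilon/15$.

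To pass from $\hat\mu$ to $\mu$, draw independent formulas $\phi_1',\dots,\phi_m'$ from $\mu$, with empirical distribution $\hat\mu'$. Let $\nu=(\hat\mu+\hat\mu')/2$. By Jensen's inequality,
$$\mathbb E\sup_p\big(\|u_p\|_\mu^2-3\|u_p\|_{\hat\mu}^2\big)\le2\,\mathbb E\sup_p\Big(\sum_jc_j(p)-\|u_p\|_\nu^2\Big),$$
where $c_j(p)=\big(u_p(\phi_j')^2-u_p(\phi_j)^2\big)/m$. Swapping $\phi_j$ with $\phi_j'$ negates $c_j$ and preserves both $\nu$ and the joint distribution. We may thus multiply the $c_j$ by independent uniform signs. Since $|u_p^2-u_{p'}^2|\le2|u_p-u_{p'}|$, Lemma 7 applies and bounds the right side by $\epsilon/5$. The risk is at most $3\cdot4\epsilon/15+\epsilon/5=\epsilon$.

For the second claim, put $\gamma=3\sqrt\epsilon\le\frac14$. If $w\ge56$, take $g_1,\dots,g_D$ from Lemma 3, where $K$ is the largest power of two with $7K\le w$. Then $w\le K^3$, $\gamma\le8^{-K}$, and $|2g_j-1|\le8^K/2$. If $w<56$, take $D=n$ and $g_j(p)=p_j$.

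In both cases $D\ge n\log w/60$, and Proposition 1 provides formulas $\psi_j$ with marginals $\frac12+\gamma(2g_j-1)$. For every $\sigma\in\{-1,1\}^D$, some $p^\sigma$ gives them the probabilities $\frac12+\gamma\sigma_j$. Let $\mu$ be uniform on these formulas, and let $p^*=p^\sigma$ for a uniformly random $\sigma$.

We conclude by Assouad's argument. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their samples is
$$\frac mD\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16m\gamma^2}D.$$
If $m\le D/(32\gamma^2)$, Pinsker's inequality bounds their total variation distance by $\frac12$. The sign of $h(\psi_j)-\frac12$ then differs from $\sigma_j$ with probability at least $\frac14$, for each $j$. The average risk is at least $\gamma^2/4>\epsilon$. Hence $m>D/(288\epsilon)$ is necessary. ∎

## 8 Conclusions

In the ranges stated above, the single parameter $\min\{k,\log(1/\epsilon)\}$ determines the number of deep optima, the conditional time complexity, and the number of Boolean labels for learning tuple probabilities. The bounds are asymptotic, and we have not optimized their constants.

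Two questions remain open. Theorems 2 and 3 hold for all $\epsilon\le1$, but we do not know whether $\log(n/\epsilon)$ can be replaced by $\log(1/\epsilon)$ when $\epsilon$ is larger than inverse-polynomial. Also, Theorem 1 uses only the read-once lineages of Rule (1), whereas the lower bounds of Theorems 4 and 5 use the more general formulas of Proposition 1. It would be interesting to know which fixed queries attain them.
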